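# Parameter-Free Last-Iterate Convergence for Stochastic Monotone Variational Inequalities beyond Euclidean Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stochastic monotone variational inequalities (VIs) in which every point where the operator is sampled must itself be an approximate solution. For Euclidean Lipschitz problems with noise variance $\sigma^2$, Ito et al. (2026) bound the expected squared gap at round $t$ by $O(\sigma^{4/5}t^{-2/5}+t^{-1})$, and Kim & Alacaoglu (2026) reach order $t^{-1/2}$. We give a deterministic method with rate $t^{o(1)}(\sigma^{4/3}t^{-2/3}+\sigma^2t^{-1}+t^{-2})$ that knows neither the Lipschitz constant nor the noise level. It works in non-Euclidean norms, including the $\ell_1$ geometry of the simplex. Without modification, it adapts to $\nu$-Hölder operators and to noise with only a $p$-th moment. Its gap is then $t^{-\alpha+o(1)}$ with $1/\alpha=1/\nu+p/(p-1)$, both in root mean square and, with high probability, at all rounds simultaneously. A lower bound shows that, for every $\nu$ and $p$, any larger exponent in the latter guarantee forces polynomial dependence on the dimension. When the problem constants are known, an uncoupled variant attains the same rate.

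## 1. Introduction

A variational inequality (VI) over a compact convex set $\mathcal X$ asks for a point $x^*\in\mathcal X$ with $\langle V(x^*),x-x^*\rangle\ge0$ for every $x\in\mathcal X$. With a monotone operator $V$, it describes minimizers of convex functions, saddle points of convex-concave functions, and equilibria of monotone games.

In *learning in games*, the players choose a profile $x_t$ at each round and see one noisy sample of $V(x_t)$. They cannot sample a profile without playing it. The natural requirement is therefore *anytime last-iterate convergence*: the gap $\mathrm{Gap}(x_t)=\max_{u\in\mathcal X}\langle V(x_t),x_t-u\rangle$ should be small at every round, with no horizon fixed in advance.

Ito et al. (2026) prove such guarantees for their regularized gradient (RG) and regularized optimistic gradient (ROG) methods. They leave three questions open:

- Can a variance-adaptive rate be obtained without knowing the problem parameters?
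- Can the analysis be extended beyond the Euclidean norm?
- Is there a matching lower bound?

Kim & Alacaoglu (2026) have since improved the Euclidean gap rate from $t^{-1/5}$ to $t^{-1/4}$. To our knowledge, this is the best published rate in this feedback model.

*Table 1.* Anytime rates for $\mathbf E[\mathrm{Gap}(x_t)^2]$ with a Lipschitz operator and finite variance. Constants other than $\sigma$ are omitted, as is a factor $t^{o(1)}$ in the last two rows. $G^2$ bounds the second moment of the feedback. The third row is the square of the rate stated in that paper.

| Alg. | Norm | Tuned to | Rate | Ref. |
|---|---|---|---|---|
| RG | Euclidean | $G$ | $t^{-2/5}$ | Ito et al. (2026) |
| ROG | Euclidean | $L,\sigma$ | $\sigma^{4/5}t^{-2/5}+t^{-1}$ | Ito et al. (2026) |
| Halpern | Euclidean | $L$ | $t^{-1/2}$ | Kim & Alacaoglu (2026) |
| NRG | general (Sec. 2) | $L,\sigma$ | $\sigma^{4/3}t^{-2/3}+\sigma^2t^{-1}+t^{-2}$ | Thm. 5.1 |
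| ANRG | general (Sec. 2) | nothing | $\sigma^{4/3}t^{-2/3}+\sigma^2t^{-1}+t^{-2}$ | Thm. 6.1 |

**Contributions.** We improve the rate and address all three questions. Our main result (Theorem 6.1) concerns the *adaptive nested regularized gradient (ANRG)* method, whose only inputs are the feasible set and the norm. Suppose that $V$ is $\nu$-Hölder with constant $L$, and that the $p$-th moment of the noise is at most $\sigma^p$. Up to a factor $t^{o(1)}$ and lower-order terms, ANRG satisfies

$$\mathrm{Gap}(x_t)\le D\Big(\frac{L^{1/\nu}\sigma^{p/(p-1)}D}{t}\Big)^{\alpha},\qquad \frac1\alpha=\frac1\nu+\frac p{p-1},$$

where $D$ is the diameter of $\mathcal X$. The method uses none of $L,\nu,\sigma,p$. The setting of Ito et al. (2026) is the Euclidean case with $\nu=1$ and $p=2$, where $\alpha=1/3$.

If the constants are known, the simpler *nested regularized gradient (NRG)* method has the same rate (Theorem 5.1). It is uncoupled and needs no shared randomness.

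Theorem 7.1 shows that $\alpha$ is the best exponent among bounds with subpolynomial dependence on the dimension. It covers all deterministic algorithms, and all randomized algorithms whose guarantee holds at all rounds simultaneously.

Unlike the earlier methods in Table 1, ours have nested loops and replay points. Every sample counts as a round, and the bounds cover every round.

**Analysis overview.** The core is a recursive solver that tolerates *adversarial* errors of size $\delta$ in the operator. Each level calls the next on problems that are $b$ times more strongly regularized. A level first takes proximal point steps, which keep the residual controlled but amplify errors by a factor of order $b$. It then takes mirror steps, which remove this amplification. Mirror steps can temporarily increase the residual by a power of $b$, but the proximal steps have already shrunk the initial residual by a larger power. As a result, no power of $b$ compounds across levels in the residual bounds.

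For adaptivity, we compare estimates of $V$ built from all batch sizes and settle disagreements with an occasional large batch. This tracks $V$ about as well as the best batch size would. A test applied *before* each move then lets us search for the regularization strength without playing a bad point.

Appendix A compares with earlier work and credits the standard tools we use.

## 2. Notation and Problem Setup

Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with dual norm $\|\cdot\|_*$. We assume that $\phi=\frac12\|\cdot\|^2$ is differentiable and $1/\kappa$-strongly convex with respect to $\|\cdot\|$, for an integer $\kappa\ge1$. Recall that $\langle\nabla\phi(u),u\rangle=\|u\|^2$ and $\|\nabla\phi(u)\|_*=\|u\|$.

The set $\mathcal X$ is compact and convex with diameter $D>0$. For some $L>0$ and $\nu\in(0,1]$, and all $x,y\in\mathcal X$,

$$\langle V(x)-V(y),x-y\rangle\ge0,\qquad \|V(x)-V(y)\|_*\le L\|x-y\|^\nu. \tag{1}$$

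Put $U=\max_{x\in\mathcal X}\|V(x)\|_*$. At round $t$ the algorithm plays $x_t\in\mathcal X$ and observes $\hat g_t$. Let $\mathbf E_t$ denote expectation given the past and $x_t$. For some $p\in(1,2]$ and $\sigma\ge0$,

$$\mathbf E_t[\hat g_t]=V(x_t),\qquad \mathbf E_t\|\hat g_t-V(x_t)\|_*^p\le\sigma^p. \tag{2}$$

Let $\mathcal N(x)$ be the normal cone of $\mathcal X$ at $x$, and set $|v|_x=\min_{n\in\mathcal N(x)}\|v+n\|_*$. For $x,u\in\mathcal X$,

$$\langle v,x-u\rangle\le|v|_x\|x-u\|,\qquad \big||v|_x-|v'|_x\big|\le\|v-v'\|_*. \tag{3}$$

We bound the *tangent residual* $\mathrm{Res}(x)=|V(x)|_x$. It satisfies $\mathrm{Res}(x)\le U$ and $\mathrm{Gap}(x)\le D\,\mathrm{Res}(x)$. With $\beta=1-1/p$ and $1/\alpha=1/\nu+1/\beta$, define

$$\varepsilon_t=\Big(\frac{L^{1/\nu}\sigma^{1/\beta}D}{t}\Big)^{\alpha}+L\Big(\frac Dt\Big)^{\nu}+\frac{\sigma}{t^{\beta}},\qquad
\Gamma_t=\exp\sqrt{\log(16\kappa t)\,\log\big(\kappa\log(16\kappa t)\big)}.$$

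For fixed $\kappa$, we have $\Gamma_t=t^{o(1)}$. The letter $C$ denotes absolute constants, which may change between statements.

*Remark 2.1 (Admissible norms).* For the $\ell_s$ and Schatten-$s$ norms with $1<s\le2$, one may take $\kappa=\lceil1/(s-1)\rceil$ (Ball et al., 1994). For $d\ge3$, the $\ell_1$ norm is within a factor $3$ of the $\ell_s$ norm with $s=1+1/\log d$, so it is covered with $\kappa=\lceil\log d\rceil$. By the AM-GM inequality, for every $\gamma>0$,

$$\Gamma_t^C\le(16\kappa t)^{\gamma}\big(\kappa\log(16\kappa t)\big)^{C^2/(4\gamma)}.$$

In the $\ell_1$ geometry, our bounds therefore give every exponent below $\alpha$ with a constant that is polylogarithmic in $d$.

For a game on $\mathcal X=\prod_a\mathcal X_a$, we use $\|x\|^2=\sum_a\|x_a\|_{(a)}^2$ and call the players' components *blocks*. Here $\kappa$ is the largest of the players' constants. A general VI has one block.

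## 3. Algorithms

Both methods work in epochs. Epoch $i\ge0$ consists of rounds $T,\dots,2T-1$, where $T=2^i$. It starts at the final point $y$ of the preceding epoch, or at an arbitrary point if $i=0$. It ends at a point $y^+$, which is played in any unused rounds. Within the epoch, set

$$q=5i+9,\quad b=25\lceil\Gamma_T\rceil,\quad B=\kappa b,\quad R=\lceil5\log_2B\rceil,\quad K=4\kappa B,$$

$$n_j=R(13\kappa BR)^j,\qquad S_j=B^6(40\kappa)^j.$$

An *$m$-estimate* at $x$ is the following median-of-means estimate. Play $x$ for $qm$ rounds and form $q$ consecutive means of $m$ samples each. Separately in each block, select the mean for which the ball centered there and containing more than half of the means can be made smallest. Throughout, ties go to the smallest index.

### 3.1. The Nested Solver

Fix $\mu_0>0$ and let $\mu_j=\mu_0b^{-j}$. The solver keeps a current point $x$. It uses one estimate $\hat v$ of $V(x)$ at each successive point, requested when first needed. A *step* with regularizer $h$ moves to

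$$x^+=\arg\min_{u\in\mathcal X}\{\langle\hat v,u\rangle+h(u)\}. \tag{4}$$

The procedure $\mathrm{Solve}_0(h)$ takes $R$ steps. For $j\ge1$, write $\mathrm{Call}(w)$ for running $\mathrm{Solve}_{j-1}(h+\mu_{j-1}\phi(\cdot-w))$ from the current point, and call $w$ its *anchor*. The procedure $\mathrm{Solve}_j(h)$ has three parts.

1. **Proximal phase.** Repeat $8BR$ times: run $\mathrm{Call}(w)$ with $w$ equal to the current point.
2. **Mirror phase.** Let $c_0$ be the current point. For $l=0,\dots,R-1$, set $w_1=c_l$ and let $\Phi$ be the Bregman divergence of $\phi(\cdot-c_l)$. For $k=1,\dots,K$, run $\mathrm{Call}(w_k)$, let $z_k$ be the point reached and $\hat v_k$ its estimate, and set
$$w_{k+1}=\arg\min_{u\in\mathcal X}\{\langle\hat v_k+\nabla h(z_k),u\rangle+\kappa\mu_{j-1}\Phi(u,w_k)\}. \tag{5}$$
After these $K$ calls, set $c_{l+1}=\frac1K\sum_kz_k$.
3. **Final call.** Run $\mathrm{Call}(c_R)$.

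Each level makes at most $13\kappa BR$ calls. Hence $\mathrm{Solve}_j$ uses at most $n_j$ steps and $n_j$ estimates. The current point changes only through (4).

### 3.2. Nested Regularized Gradient (NRG) Method

Let $\sigma_m=2^{15}\kappa\sigma m^{-\beta}$. Among integers $J\ge0$ and $m\ge1$ with $qmn_J\le T$, choose a pair minimizing $L(Db^{-J})^\nu+\sigma_m$. If there is none, stay at $y$. Otherwise set $\mu_0=3\kappa L(Db^{-J})^{\nu-1}$ and run $\mathrm{Solve}_J(\mu_J\phi(\cdot-y))$ from $y$ with $m$-estimates.

In a game, the updates and the estimates separate across blocks, and the schedule does not depend on the feedback. NRG is therefore uncoupled.

### 3.3. Adaptive Nested Regularized Gradient (ANRG) Method

Let $J\ge0$ be the largest integer with $3q^4n_J\le T$. If there is none, stay at $y$. Put $\tau=34\kappa S_JDb^{-J}$ and $\mathcal M=\{1,2,4,\dots,M\}$, where $M$ is the largest power of two not exceeding $n_J$.

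**Trials.** For $a=1/T,\,2/T,\,4/T,\dots,T$, set $\mu_0=b^Ja/D$ and run $\mathrm{Solve}_J(\mu_J\phi(\cdot-y))$ from $y$. Before moving from $x$ to the point $x^+$ in (4), check that

$$\|x^+-x\|\le\tau\qquad\text{and}\qquad|\hat v|_{x^+}\le20S_Ja. \tag{6}$$

If the check fails, abandon the trial without playing $x^+$. The first trial that finishes supplies $y^+$. If none finishes, set $y^+=y$.

**Estimates.** Each trial keeps a vector $v_m$ and a tolerance $\theta_m$ for every $m\in\mathcal M$. The tolerances start at $1/T$. The estimate at the $k$-th point of the trial, $k=0,1,\dots$, is formed as follows.

1. For each $m\in\mathcal M$ dividing $k$, replace $v_m$ by an $m$-estimate at the current point.
2. If $\|v_m-v_{m'}\|_*>\theta_m+\theta_{m'}$ for some pair, perform an *audit*. Take a new $M$-estimate $v_\circ$ at the current point. For every $m$ with $\|v_m-v_\circ\|_*>\theta_m$, reset $\theta_m$ to $2\|v_m-v_\circ\|_*$, or to $\infty$ if this number exceeds $T$.
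3. Return the vector $v_m$ with the smallest tolerance.

The trials always fit in the epoch. By the triangle inequality, each audit changes at least one tolerance. A change more than doubles the tolerance, so each tolerance changes at most $q$ times. Since $|\mathcal M|\le q$, audits cost at most $q^3n_J$ rounds per trial. Item 1 costs at most $2qn_J$ rounds for each $m$. There are at most $q$ trials, so the total is at most $3q^4n_J\le T$.

## 4. Analysis Framework

In an epoch of length $T$, we write $a\preceq a'$ when $a\le\Gamma_T^Ca'$ for an absolute constant $C$.

### 4.1. Regularized Operators

Let $h$ be differentiable and $\lambda$-strongly convex. Set $F=V+\nabla h$ and $\mathrm{Res}_h(x)=|F(x)|_x$. Since $F$ is continuous and $\lambda$-strongly monotone, there is a unique $x^*\in\mathcal X$ with $\mathrm{Res}_h(x^*)=0$. Strong monotonicity and (3) give

$$\lambda\|x-x'\|\le\mathrm{Res}_h(x)+\mathrm{Res}_h(x'). \tag{7}$$

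**Lemma 4.1** (Effect of one anchor). *Let $x,w\in\mathcal X$, $\mu>0$ and $h_w=h+\mu\phi(\cdot-w)$. Put $e=\mathrm{Res}_{h_w}(x)$ and $s=\mu\|x-w\|$. Then $\mathrm{Res}_h(x)\le e+s$, and*

$$\text{(a)}\ \ s\le\frac{\mu}{\mu+\lambda}\big(e+\mathrm{Res}_h(w)\big),\qquad\text{(b)}\ \ s\le\mu\|w-x^*\|+2e.$$

### 4.2. Key Lemmas

The next lemma is deterministic and allows arbitrary estimation errors of bounded size.

**Lemma 4.2** (Stability of the nested solver). *Suppose that every estimate satisfies $\|\hat v-V(x)\|_*\le\delta$, and that*

$$\|V(x)-V(x')\|_*\le\frac{\mu_0}{3\kappa}\|x-x'\|+\delta\qquad(x,x'\in\mathcal X). \tag{8}$$

*Let $h$ be differentiable and $\mu_j/\kappa$-strongly convex, and start $\mathrm{Solve}_j(h)$ at a point with $\mathrm{Res}_h\le r$. Put $\rho=B^{-5}$, $N_j=B(10\kappa)^j$ and $Z_j(r)=4^j(r+B^5N_j\delta)$. Then:*

*(a) the final point has $\mathrm{Res}_h\le\rho r+N_j\delta$;*

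*(b) every visited point has $\mathrm{Res}_h\le Z_j(r)$, and every step has length at most $2\kappa Z_j(r)/\mu_0$.*

Both methods use $h=\mu_J\phi(\cdot-y)$, for which $\mathrm{Res}_h(y)=\mathrm{Res}(y)$ and $|\mathrm{Res}_h-\mathrm{Res}|\le\mu_JD$. With $r=\mathrm{Res}(y)$, the lemma bounds every visited point $x$, every step, and the final point as follows:

$$\begin{aligned}\mathrm{Res}(x)&\le S_J(r+\delta)+\mu_JD,\\ \|x^+-x\|&\le2\kappa S_J(r+\delta)/\mu_0,\\ \mathrm{Res}(y^+)&\le r/8+S_J\delta+\mu_JD.\end{aligned} \tag{9}$$

**Lemma 4.3** (Estimation error). *Conditionally on the past, an $m$-estimate at $x$ is within $\sigma_m$ of $V(x)$ with probability at least $1-2^{-q}$.*

Call an epoch *good* if every $m$-estimate taken in it, for every $m$, has this accuracy.

**Lemma 4.4** (From epochs to all rounds). *Let $A\ge U$ and $\bar\varepsilon_t=\varepsilon_t+A/t$. Suppose that in every good epoch, each played point $x$ and the final point satisfy*

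$$\mathrm{Res}(x)\preceq\mathrm{Res}(y)+\bar\varepsilon_T,\qquad\mathrm{Res}(y^+)\le\tfrac14\mathrm{Res}(y)+\Gamma_T^C\bar\varepsilon_T. \tag{10}$$

*Then, for every $t\ge1$,*

$$\mathbf E[\mathrm{Gap}(x_t)^2]\le\Gamma_t^CD^2\bar\varepsilon_t^{\,2},\qquad\mathbf P\big(\mathrm{Res}(x_{t'})\le\Gamma_{t'}^C\bar\varepsilon_{t'}\ \text{for all }t'\ge t\big)\ge1-\frac1{16t^2}. \tag{11}$$

Appendix C proves the four lemmas.

## 5. Analysis of the NRG Method

**Theorem 5.1.** *Under (1) and (2), NRG satisfies both bounds in (11) for every $t\ge1$, with $\bar\varepsilon_t=\varepsilon_t+U/t$.*

*Proof sketch.* The choice of $\mu_0$ turns Hölder continuity into (8). With batch size $m$, the budget permits $b^J$ of order $T/m$, up to a power of $\Gamma_T$. The error in (9) is then of order $L(Dm/T)^\nu+\sigma m^{-\beta}$, and the best $m$ gives $\varepsilon_T$. See Appendix D.1 for the full proof. $\square$

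## 6. Analysis of the ANRG Method

Our main theorem removes the tuning while keeping the dependence on all constants in $\varepsilon_t$.

**Theorem 6.1.** *There is an absolute constant $C$ with the following property. Whenever (1) and (2) hold, for any values of $L,\nu,\sigma,p$, ANRG satisfies*

$$\mathbf E[\mathrm{Gap}(x_t)^2]\le\Gamma_t^CD^2\Big(\varepsilon_t+\frac{1+U^2}t\Big)^2\qquad\text{for every }t\ge1.$$

*Moreover, for every $t\ge1$, with probability at least $1-1/(16t^2)$,*

$$\mathrm{Res}(x_{t'})\le\Gamma_{t'}^C\Big(\varepsilon_{t'}+\frac{1+U^2}{t'}\Big)\qquad\text{for all }t'\ge t.$$

In particular, $\mathrm{Gap}(x_t)\le t^{-\alpha+o(1)}$ almost surely. In the setting of Ito et al. (2026), the first bound reads

$$\mathbf E[\mathrm{Gap}(x_t)^2]\le t^{o(1)}D^2\left[\Big(\frac{LD\sigma^2}t\Big)^{2/3}+\frac{\sigma^2}t+\frac{(1+LD+U^2)^2}{t^2}\right].$$

The proof uses the following guarantee for the audited estimates.

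**Lemma 6.2.** *Let $\delta_*=\min_{m\in\mathcal M}\{L(m\tau)^\nu+\sigma_m\}$ and $\delta=9\delta_*+2/T$. If the epoch is good and $\delta\le T$, then every estimate returned in every trial is within $\delta$ of the value of $V$ at the current point.*

*Proof sketch of Theorem 6.1.* Let $r=\mathrm{Res}(y)$. By Lemma 6.2, a point that passes (6) has residual at most $20S_Ja+2\delta$, even when the guess $a$ is too small. By (9), a trial with $a\ge\max\{\delta,r/16\}$ is never abandoned. The guesses therefore stay below $2\delta+r/8$, which yields (10). Appendices D.2 and D.3 contain the full proofs of the lemma and the theorem. $\square$

## 7. Lower Bound

**Theorem 7.1.** *Fix $L,\sigma>0$, $\nu\in(0,1]$, $p\in(1,2]$ and $d\ge2$. Let $\mathcal X$ be the probability simplex in $\mathbb R^d$ with an $\ell_s$ norm, $1\le s\le2$, and let $f_t\ge0$. Consider all instances satisfying (1), (2) and $U\le L$. Suppose that an algorithm has one of the following properties:*

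*(i) on every instance, $\mathbf P(\mathrm{Gap}(x_t)\le f_t\text{ for all }t)\ge0.9$;*

*(ii) it is deterministic and, on every instance, $\mathbf P(\mathrm{Gap}(x_t)\le f_t)\ge0.9$ for each $t$.*

*Then*

$$\sum_{t\ge1}(20f_t)^{1/\alpha}\ge\frac d7\,L^{1/\nu}\sigma^{1/\beta}.$$

For a deterministic algorithm, a bound on $\mathbf E[\mathrm{Gap}(x_t)]$ or $\mathbf E[\mathrm{Gap}(x_t)^2]$ gives (ii) by Markov's inequality. If $f_t=C_dt^{-\alpha'}$ with $\alpha'>\alpha$, the theorem forces $C_d=\Omega(d^\alpha)$. Our methods satisfy both (i) and (ii) for every exponent below $\alpha$, with $C_d$ polylogarithmic in $d$. Thus $\alpha$ is the exact threshold, even for algorithms that know the parameters.

*Proof sketch.* A weak constant operator forces the algorithm to travel to an unknown vertex. A barrier may begin anywhere along the way, and noise can conceal a barrier of height $f_t$ for about $(\sigma/f_t)^{1/\beta}$ rounds. The algorithm may enter such a barrier only to depth about $(f_t/L)^{1/\nu}$, which limits its speed. The right vertex can be concealed for arbitrarily long, so the total permitted distance must cover all $d$ routes. See Appendix E for the full proof. $\square$

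## 8. Discussion and Future Work

**The subpolynomial factor.** The factor $\Gamma_t^C$ is large at practical horizons, so the improvement over earlier rates is asymptotic. We do not know whether a polylogarithmic factor, or a single-loop method, is possible in this generality.

**Uncoupled adaptivity.** NRG is uncoupled but tuned. ANRG is parameter-free, but its tests involve norms of joint vectors. Obtaining both properties at once remains open. We also make no claim about regret against adversarial opponents.

**Scope of the lower bound.** Theorem 7.1 does not cover randomized algorithms that are judged one round at a time. It also permits faster rates with constants polynomial in $d$.

## A. Related Work

Rates in this appendix refer to the gap or the residual, without squaring.

**Anytime last-iterate convergence.** With exact Euclidean feedback, Cai & Zheng (2023) obtain the rate $1/t$. With noise and constraints, Ito et al. (2026) and Zheng et al. (2026) obtain $t^{-1/5}$. Sohrabi et al. (2026) prove $t^{-1/4}$ without constraints, and Kim & Alacaoglu (2026) extend this rate to constrained problems. The last paper also allows unbounded domains and growing variance, which we do not. The anytime rate $t^{-1/2}$ in Kim & Alacaoglu (2026) and Lee & Kim (2026) requires evaluating one sampled operator, Lipschitz in mean square, at two points. Model (2) does not provide this.

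**Guarantees for an output point.** Recursive regularization (Allen-Zhu, 2018) produces a point with residual $\tilde O(T^{-1/2})$ from $T$ samples (Chen & Luo, 2024; Alacaoglu, 2026; Ji et al., 2026; Lee & Kim, 2026). These bounds concern the output rather than every intermediate query. Bassily et al. (2024) use recursive regularization in non-Euclidean norms. Our stack of increasingly strong regularizers comes from this line of work.

**Adaptive methods.** Bach & Levy (2019) and Chakraborty et al. (2026) develop universal methods for stochastic VIs, and Shen & Kılınç-Karzan (2026) study parameter-free non-ergodic extragradient methods. We know of no earlier method that adapts to smoothness and noise at the rate of Theorem 6.1 while controlling every sampled point.

**Borrowed techniques.** The proximal phase is an inexact proximal point method (Rockafellar, 1976). The mirror phase is a restarted form of the prox-method of Nemirovski (2004), with inner errors handled in the spirit of Solodov & Svaiter (1999). Treating Hölder continuity as inexact Lipschitz continuity follows Nesterov (2015). The median-of-means rule is due to Nemirovski & Yudin (1983); see also Hsu & Sabato (2016). Comparing estimates across scales is the idea of Lepski (1991), although here the tolerances must be learned.

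Hiding a signal in rare large observations is a standard lower-bound device (Nemirovski & Yudin, 1983; Arjevani et al., 2023). Fiegel et al. (2025) show that last-iterate requirements restrict exploration under bandit feedback. Peng et al. (2026) use a progress budget to limit time-uniform rates of gradient rules under heavy-tailed noise.

## B. Auxiliary Lemmas

**Lemma B.1.** *If $J\ge0$ and $b^J\le T$, then each of $q$, $B$, $R$, $S_J$, $n_J/b^J$ and $n_{J+1}/n_J$ is $\preceq1$.*

*Proof.* Let $\chi=\log(16\kappa T)$ and $\psi=\log(\kappa\chi)$. Then $1\le\psi\le2\chi$ and $\log\Gamma_T=\sqrt{\chi\psi}$. It follows that $\kappa\chi\preceq1$, $B\preceq1$ and $q,R=O(\chi)$. Hence also $n_{J+1}/n_J=13\kappa BR\preceq1$.

Since $J\le\chi/\log\Gamma_T$, we have $(\kappa\chi)^J\le\Gamma_T$. Both $(40\kappa)^J$ and $(13\kappa^2R)^J$ are at most $(\kappa\chi)^{CJ}$. This bounds $S_J$ and $n_J/b^J=R(13\kappa^2R)^J$. $\square$

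**Lemma B.2.** *We have $\varepsilon_{t/a}\le a\varepsilon_t$ for $a\ge1$. For every real $M\ge1$, some power of two $m\in[1,M]$ satisfies $L(Dm/M)^\nu+\sigma m^{-\beta}\le4\varepsilon_M$.*

*Proof.* The first claim holds because $\alpha,\nu,\beta\le1$. For the second, take $m=1$ if $\sigma=0$. Otherwise the two terms agree at a real number $m_0>0$, with common value $(L^{1/\nu}\sigma^{1/\beta}D/M)^\alpha$. If $m_0<1$, the first term dominates at $m=1$. If $m_0>M$, the second dominates at $m=M$. In every case some real $m\in[1,M]$ gives a sum of at most $2\varepsilon_M$. Rounding down to a power of two at most doubles the sum. $\square$

## C. Deferred Proofs for the Analysis Framework

### C.1. Proof of Lemma 4.1

The bound $\mathrm{Res}_h(x)\le e+s$ follows from (3). For (a), add the two inequalities

$$\langle F(x)+\mu\nabla\phi(x-w),x-w\rangle\le e\|x-w\|,\qquad\langle F(w),w-x\rangle\le\mathrm{Res}_h(w)\|x-w\|.$$

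By strong monotonicity, $(\mu+\lambda)\|x-w\|\le e+\mathrm{Res}_h(w)$.

For (b), put $\Delta=\mu\|w-x^*\|$. Since $\langle F(x),x-x^*\rangle\ge0$, inequality (3) gives $\mu\langle\nabla\phi(x-w),x-x^*\rangle\le e\|x-x^*\|$. Write $x-x^*=(x-w)+(w-x^*)$ and multiply by $\mu$ to obtain $s(s-\Delta)\le e(s+\Delta)$. If $s>\Delta$, the right side is at most $2es$, so $s\le\Delta+2e$. $\square$

### C.2. Proof of Lemma 4.2

We use induction on $j$.

**Base case.** Consider one step, and let $r_0$ and $r_1$ be the values of $\mathrm{Res}_h$ at $x$ and $x^+$. Optimality in (4) means that $|\hat v+\nabla h(x^+)|_{x^+}=0$. By (3), (8) and (7),

$$r_1\le\|V(x^+)-\hat v\|_*\le\frac{\mu_0}{3\kappa}\|x^+-x\|+2\delta\le\frac{r_0+r_1}3+2\delta.$$

Thus $r_1\le r_0/2+3\delta$, and the residual after $k$ steps is at most $2^{-k}r+6\delta$. Since $2^{-R}\le\rho$ and $B\ge25$, both residual bounds follow. Inequality (7) then bounds the step lengths.

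**Inductive step.** Let $j\ge1$, $\mu=\mu_{j-1}$ and $\lambda=\mu_j/\kappa=\mu/B$. Take $F$, $x^*$ and $h_w$ as in Section 4.1, and define

$$\eta=N_{j-1}\delta,\qquad e=\rho^2r+2\eta,\qquad\Delta(w)=\mu\|w-x^*\|.$$

Note that $e\ge2B\delta$. The *initial error* and *final error* of $\mathrm{Call}(w)$ are the values of $\mathrm{Res}_{h_w}$ at its first and last points. By induction, an initial error $r'$ leads to a final error of at most $\rho r'+\eta$.

*Step 1: the proximal phase.* Let $r_k$ be the value of $\mathrm{Res}_h$ after $k$ calls. Since $\nabla\phi(0)=0$, it is also the initial error of the next call. Lemma 4.1(a) gives

$$r_{k+1}\le\frac B{B+1}r_k+2(\rho r_k+\eta)\le\Big(1-\frac1{4B}\Big)r_k+2\eta.$$

Hence $r_k\le r+8B\eta$ throughout. Since $(1-\frac1{4B})^{8BR}\le\rho^2$, we also get $\mathrm{Res}_h(c_0)\le\rho^2r+8B\eta\le4Be$. By (7), $\Delta(c_0)\le4B^2e$.

*Step 2: one mirror update.* Suppose that $\mathrm{Call}(w_k)$ has final error at most $e$. Put $g=\hat v_k+\nabla h(z_k)$ and $\zeta=\|w_{k+1}-z_k\|$. By (3) and the strong convexity and nonnegativity of $\phi$,

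$$\begin{aligned}\langle g,z_k-w_{k+1}\rangle&\le(e+\delta)\zeta+\mu\langle\nabla\phi(z_k-w_k),w_{k+1}-z_k\rangle\\&\le(e+\delta)\zeta-\frac\mu{2\kappa}\zeta^2+\mu\phi(w_{k+1}-w_k)\\&\le\frac{\kappa(e+\delta)^2}{2\mu}+\kappa\mu\,\Phi(w_{k+1},w_k).\end{aligned}$$

For every $u\in\mathcal X$, optimality in (5) gives the three-point inequality

$$\langle g,w_{k+1}-u\rangle\le\kappa\mu\big[\Phi(u,w_k)-\Phi(u,w_{k+1})-\Phi(w_{k+1},w_k)\big].$$

Strong monotonicity and Young's inequality give

$$\langle g,z_k-u\rangle\ge\langle F(u),z_k-u\rangle+\frac\lambda2\|z_k-u\|^2-\frac{\delta^2}{2\lambda}.$$

Combine the three displays and multiply by $\mu$. Since $\kappa(e+\delta)^2+B\delta^2\le2\kappa e^2$,

$$\mu\langle F(u),z_k-u\rangle+\frac{\mu^2}{2B}\|z_k-u\|^2\le\kappa\mu^2\big[\Phi(u,w_k)-\Phi(u,w_{k+1})\big]+\kappa e^2. \tag{12}$$

Suppose that (12) holds for all $K$ calls in loop $l$. Average over $k$, and use convexity, $\Phi(u,c_l)=\frac12\|u-c_l\|^2$ and $K=4\kappa B$. For every $u\in\mathcal X$, this gives

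$$\mu\langle F(u),c_{l+1}-u\rangle+\frac{\mu^2}{2B}\|c_{l+1}-u\|^2\le\frac{\mu^2}{8B}\|c_l-u\|^2+\kappa e^2. \tag{13}$$

*Step 3: all remaining calls are accurate.* We claim that each call after the proximal phase has an anchor with $\Delta(w)\le B^3e$, initial error at most $B^4e$, and final error at most $e$. We prove this in chronological order, assuming it for all earlier such calls.

Take $u=x^*$ in (13). The inner product is nonnegative, so each completed loop satisfies $\Delta(c_{l+1})^2\le\frac14\Delta(c_l)^2+2\kappa Be^2$. Every center computed so far therefore obeys

$$\Delta(c_l)^2\le16\cdot4^{-l}B^4e^2+3\kappa Be^2\le17B^4e^2. \tag{14}$$

The present anchor $w$ is either a center or an output of (5). In the second case, sum (12) with $u=x^*$ over the earlier calls of the present loop, and use $\Phi(x^*,w)\ge\frac1{2\kappa}\|x^*-w\|^2$. This yields

$$\Delta(w)^2\le\kappa\Delta(c_l)^2+2K\kappa e^2\le25\kappa B^4e^2.$$

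Since $B\ge25\kappa$, we have $\Delta(w)\le B^3e$ in both cases.

The first mirror call has initial error $\mathrm{Res}_h(c_0)\le4Be$. Any later call starts at the last point $x$ of a call with some anchor $w'$, and Lemma 4.1(b) gives $\mu\|x-w'\|\le\Delta(w')+2e$. Its initial error is therefore at most

$$e+\mu\|x-w'\|+\mu\|x-w\|\le e+2\mu\|x-w'\|+\Delta(w')+\Delta(w)\le5e+4B^3e\le B^4e.$$

The final error is then at most $\rho B^4e+\eta\le e$, which proves the claim.

*Step 4: proof of (a).* By (14) and the choice of $R$, both $\Delta(c_{R-1})^2$ and $\Delta(c_R)^2$ are at most $4\kappa Be^2$. Thus $\mu^2\|c_R-c_{R-1}\|^2\le16\kappa Be^2$. Substitute $\|c_{R-1}-u\|^2\le2\|c_R-u\|^2+2\|c_R-c_{R-1}\|^2$ into (13) to get

$$\mu\langle F(u),c_R-u\rangle\le5\kappa e^2\qquad\text{for all }u\in\mathcal X.$$

Now let $u$ be the last point of the final call, and put $s=\mu\|u-c_R\|$. By (3),

$$s^2\le es+\mu\langle F(u),c_R-u\rangle\le es+5\kappa e^2.$$

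Consequently,

$$\mathrm{Res}_h(u)\le e+s\le(2+\sqrt{5\kappa})e\le5\kappa e\le\rho r+N_j\delta.$$

*Step 5: proof of (b).* Let $Z=Z_j(r)/4$. By Steps 1 and 3, every call has initial error at most $r'=r+2B^4\eta$. Also $B^3e\le r'\le Z_{j-1}(r')\le Z$. By induction, all points in $\mathrm{Call}(w)$ have $\mathrm{Res}_{h_w}\le Z$, and all steps have length at most $2\kappa Z/\mu_0$.

In the proximal phase, Lemma 4.1(a) gives $\mathrm{Res}_h\le2Z+r'\le3Z$. In the remaining calls, Lemma 4.1(b) gives $\mathrm{Res}_h\le3Z+B^3e\le4Z$. $\square$

### C.3. Proof of Lemma 4.3

The case $\sigma=0$ is immediate. The conjugate of a $1/\kappa$-strongly convex function is $\kappa$-smooth in the dual norm (Kakade et al., 2012). Applied to $\phi$, this gives $\mathbf E\|\sum_k\xi_k\|_*^2\le\kappa\sum_k\mathbf E\|\xi_k\|_*^2$ for square-integrable martingale differences.

**One group.** Let $\xi_1,\dots,\xi_m$ be the errors in one group. Put $H=4352\kappa\sigma m^{1/p}$ and $z=m\sigma^p/H^p\le1/(4352\kappa)$. Define $\xi_k'=\xi_k\mathbf 1\{\|\xi_k\|_*\le H\}$. From (2) we obtain three facts:

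- Some $\xi_k'$ differs from $\xi_k$ with probability at most $z$.
- The conditional means of the $\xi_k'$ have total norm at most $m\sigma^pH^{1-p}=zH\le H/2$.
- The centered sum of the $\xi_k'$ has second moment at most $4\kappa m\sigma^pH^{2-p}=4\kappa zH^2$.

By Markov's inequality, $\mathbf P(\|\sum_k\xi_k\|_*>H)\le17\kappa z\le2^{-8}$, conditionally on everything before the group.

Call a group *accurate* if its mean has error at most $H/m$. A union bound over sets of groups shows that more than $q/4$ groups are inaccurate with probability at most $2^q2^{-2q}=2^{-q}$. Assume that this does not happen.

**Selection.** In block $a$, let $\varrho_a$ be the smallest radius of a ball around the true value that contains more than half of the means. The ball of radius $2\varrho_a$ around any mean in it also contains more than half. The selected ball thus has radius at most $2\varrho_a$, and it shares a mean with the ball around the true value. The selected mean therefore has error at most $3\varrho_a$.

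By minimality, at least $q/2$ groups have error at least $\varrho_a$ in block $a$, and at least $q/4$ of these are accurate. So $\varrho_a^2$ is at most $4/q$ times the sum of the squared block-$a$ errors of the accurate groups. Summing over blocks gives $\sum_a\varrho_a^2\le4(H/m)^2$. The total error is at most $6H/m\le\sigma_m$. $\square$

### C.4. Proof of Lemma 4.4

Let $y_i$ be the starting point of epoch $i$, and put $T=2^i$ and $i_0=\lfloor i/2\rfloor$. Suppose that epochs $i_0,\dots,i$ are good. We have $\mathrm{Res}(y_{i_0})\le U$, and Lemma B.2 gives $\bar\varepsilon_{T/2^k}\le2^k\bar\varepsilon_T$. Unrolling (10),

$$\mathrm{Res}(y_i)\le4^{-(i-i_0)}U+\Gamma_T^C\sum_{k\ge1}4^{1-k}2^k\bar\varepsilon_T\le\frac UT+4\Gamma_T^C\bar\varepsilon_T.$$

By (10) again, every round $t$ of epoch $i$ has $\mathrm{Res}(x_t)\preceq\bar\varepsilon_T\le2\bar\varepsilon_t$.

Epoch $l$ contains at most $2^l$ estimates. By Lemma 4.3, it fails to be good with probability at most $2^{-4l-9}$. For $t$ in epoch $i$, all epochs $l\ge i_0$ are therefore good except with probability at most $2^{-2i-6}\le1/(16t^2)$. This proves the second bound in (11). On the exceptional event we use $\mathrm{Gap}(x_t)\le DU$, which adds at most $D^2U^2/(16t^2)$ to the expected squared gap. $\square$

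## D. Deferred Proofs for the NRG and ANRG Methods

By Lemma 4.4, it suffices to verify (10) in a good epoch. Write $r=\mathrm{Res}(y)$. Since all residuals are at most $U$, condition (10) holds automatically whenever $U\preceq\bar\varepsilon_T$. We also use that, for every $\tau_0>0$, assumption (1) implies

$$\|V(x)-V(x')\|_*\le L\tau_0^\nu\big(1+\|x-x'\|/\tau_0\big). \tag{15}$$

### D.1. Proof of Theorem 5.1

Let $H$ be the maximum of $qn_j/b^j$ over all $j\ge0$ with $b^j\le T$. By Lemma B.1, $H\preceq1$. If $T<H$, then $U\preceq U/T$ and there is nothing to prove.

Otherwise, take $m'$ from Lemma B.2 with $M=T/H$, and let $J'$ be the largest integer with $b^{J'}\le T/(Hm')$. This pair is feasible for NRG, and $Db^{-J'}\le bDm'H/T$. The pair $(J,m)$ that NRG chooses therefore satisfies

$$\delta:=L(Db^{-J})^\nu+\sigma_m\preceq\varepsilon_{T/H}\preceq\varepsilon_T.$$

All estimates have error at most $\delta$, and (15) with $\tau_0=Db^{-J}$ gives (8). Moreover, $\mu_JD=3\kappa L(Db^{-J})^\nu\le3\kappa\delta$ and $S_J\preceq1$. Hence (9) implies (10). $\square$

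### D.2. Proof of Lemma 6.2

Let $m_*$ attain the minimum that defines $\delta_*$. The vector $v_{m_*}$ was computed fewer than $m_*$ steps ago, and each accepted step has length at most $\tau$. At the current point $x$, we therefore have $\|v_{m_*}-V(x)\|_*\le\delta_*$.

An audit has error at most $\sigma_M\le\delta_*$, so it finds $\|v_{m_*}-v_\circ\|_*\le2\delta_*$. Since $4\delta_*\le T$, the tolerance $\theta_{m_*}$ is never set to $\infty$, and it never exceeds $\max\{1/T,4\delta_*\}$.

After item 2 of the estimator, all pairs satisfy $\|v_m-v_{m'}\|_*\le\theta_m+\theta_{m'}$. Indeed, either this held already, or the audit has left every $v_m$ within $\theta_m$ of $v_\circ$. The returned vector has tolerance at most $\theta_{m_*}$. Its error is thus at most $\delta_*+2\theta_{m_*}\le\delta$. $\square$

### D.3. Proof of Theorem 6.1

Let $\bar\varepsilon_t=\varepsilon_t+(1+U^2)/t$. If the epoch admits no depth $J$, then $T<3q^4R\preceq1$ and $U\preceq\bar\varepsilon_T$. Assume from now on that $J$ exists, and take $\delta$ from Lemma 6.2.

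**Size of $\delta$.** By the maximality of $J$ and Lemma B.1,

$$T<3q^4n_{J+1}\preceq b^J\le n_J<2M\le2T.$$

Thus $\tau\preceq D/M$ and $T\preceq M$. Lemma B.2 gives $\delta_*\preceq\varepsilon_M\preceq\varepsilon_T$, so $\delta\preceq\bar\varepsilon_T$. Also $\delta\ge L\tau^\nu$.

If $U>T$, then $U\le U^2/T\le\bar\varepsilon_T$. If $U\le T<\delta$, then $U\preceq\bar\varepsilon_T$. We may therefore assume that $U,\delta\le T$. Lemma 6.2 now applies to every trial.

**Accepted points.** If a proposed step has length at most $\tau$, then $\|\hat v-V(x^+)\|_*\le\delta+L\tau^\nu\le2\delta$. By (3),

$$\big|\mathrm{Res}(x^+)-|\hat v|_{x^+}\big|\le2\delta. \tag{16}$$

Every accepted point in a trial with guess $a$ thus has residual at most $20S_Ja+2\delta$.

**Large guesses succeed.** Suppose that $a\ge\delta$, and let $\tau_0=3\kappa Db^{-J}\le\tau$. Then $L\tau_0^\nu\le\delta\le a$ and $a/\tau_0=\mu_0/(3\kappa)$, so (15) gives (8). Note also that $\mu_JD=a$.

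Suppose in addition that $a\ge r/16$, and consider any proposed step. All estimates used so far have error at most $\delta$. For the analysis only, complete the run without the test (6), using exact operator values from then on. The proposed point belongs to this run, so (9) gives

$$\|x^+-x\|\le\frac{34\kappa S_Ja}{\mu_0}=\tau,\qquad\mathrm{Res}(x^+)\le17S_Ja+a.$$

By (16), $|\hat v|_{x^+}\le20S_Ja$. The step is accepted, so the trial finishes.

**Conclusion.** The number $\max\{\delta,r/16\}$ lies in $[1/T,T]$. Hence some trial finishes, and all guesses tried satisfy $a\le2\delta+r/8$. Every played point is either $y$ or an accepted point, which proves the first part of (10).

Consider the trial that finishes. If $a<\delta$, its last point was accepted, so $\mathrm{Res}(y^+)\le22S_J\delta$. If $a\ge\delta$, then (9) applies and gives

$$\mathrm{Res}(y^+)\le r/8+S_J\delta+a\le r/4+3S_J\delta.$$

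Since $S_J\delta\preceq\bar\varepsilon_T$, the second part of (10) holds in both cases. $\square$

## E. Proof of the Lower Bound

We may assume that the series in Theorem 7.1 converges, so $f_t\to0$. Define

$$\pi(a)=\min\{1,(2a/\sigma)^{1/\beta}\},\qquad u_t=\pi(10f_t)\Big(\frac{10f_t}L\Big)^{1/\nu}\le\frac{(20f_t)^{1/\alpha}}{L^{1/\nu}\sigma^{1/\beta}}.$$

It suffices to prove that $\sum_tu_t\ge0.15d$. Fix an integer $T_0\ge1$, and choose $\eta\in(0,L/16]$ with $T_0\pi(\eta)\le0.1$.

**Operators.** Fix a coordinate $i$. For $\theta\in[\frac12,\frac34]\cup\{1\}$, let

$$W_\theta(x)=L(x_i-\theta)_+^\nu,\qquad V_\theta(x)=(W_\theta(x)-\eta)\,\mathbf e_i.$$

These operators satisfy (1) and $U\le L$ in every $\ell_s$ norm. For $\theta=1$, the gap at $x$ is $\eta(1-x_i)$. Whenever $W_\theta(x)\ge\eta$, the gap is $(W_\theta(x)-\eta)x_i$.

**Feedback.** Define reference values $g_t^\circ=0$ for $t\le T_0$ and $g_t^\circ=-\eta\mathbf e_i$ for $t>T_0$. Let $a=\|V_\theta(x_t)-g_t^\circ\|_*$. With probability $\pi(a)$ the oracle returns $g_t^\circ+(V_\theta(x_t)-g_t^\circ)/\pi(a)$, and otherwise it returns $g_t^\circ$.

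This feedback is unbiased. It is exact if $\pi(a)\in\{0,1\}$. Otherwise its $p$-th central moment is at most $2a^p\pi(a)^{1-p}=2^{1-p}\sigma^p$. Thus (2) holds.

Let $z_t$ be the points that the algorithm plays when it is fed the reference values. They depend on its internal random seed, if any, but not on $\theta$. Since $|W_\theta-\eta|\le\max\{W_\theta,\eta\}$, the real run on $V_\theta$ satisfies

$$\mathbf P\big(x_k\ne z_k\text{ for some }k\le t\mid\text{seed}\big)\le0.1+\sum_{k<t}\pi(W_\theta(z_k)). \tag{17}$$

**The reference path approaches the vertex.** Let $\mathcal A$ be the event that $\eta(1-z_{t,i})\le f_t$ for all $t$. Apply (17) with $\theta=1$, for which $W_1=0$. Under (i), this gives $\mathbf P(\mathcal A)\ge0.8$. Under (ii), the path $(z_t)$ is deterministic and $\mathcal A$ holds surely.

**Each barrier must be detected.** For $\theta\in[\frac12,\frac34]$, let $t_\theta$ be the first round with $W_\theta(z_t)>10f_t$, or $\infty$ if there is none. On $\mathcal A$ it is finite, because $z_{t,i}\to1$ and $f_t\to0$.

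On $\mathcal A$, the gap of $z_t$ under $V_\theta$ exceeds $f_t$ at $t=t_\theta$. Indeed, $z_{t,i}>1/2$, and there are two cases:

- If $z_{t,i}\le7/8$, then $\eta\le8f_t$, so $W_\theta(z_t)-\eta>2f_t$.
- If $z_{t,i}>7/8$, then $W_\theta(z_t)\ge L/8\ge2\eta$, so $W_\theta(z_t)-\eta>5f_t$.

The guarantee therefore fails whenever $\mathcal A$ holds and the real run follows $(z_t)$ through round $t_\theta$. This event has probability at most $0.1$ under either hypothesis, since $t_\theta$ is deterministic under (ii). By (17),

$$\mathbf E\sum_{t<t_\theta}\pi(W_\theta(z_t))\ge0.8-0.1-0.1=0.6. \tag{18}$$

**Averaging.** For $t<t_\theta$, the summand in (18) is at most $\pi(10f_t)$. It vanishes unless $0<z_{t,i}-\theta\le(10f_t/L)^{1/\nu}$. Integrating (18) over $\theta\in[\frac12,\frac34]$ gives

$$0.15\le\sum_tu_t\,\mathbf P(z_{t,i}>1/2).$$

For $t\le T_0$, the reference path is the same for every $i$, and at most one of its coordinates exceeds $1/2$. Summing over $i$ yields

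$$0.15\,d\le\sum_{t\le T_0}u_t+d\sum_{t>T_0}u_t.$$

The sequence $(u_t)$ is summable and does not depend on $T_0$. Letting $T_0\to\infty$ completes the proof. $\square$
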